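# The Decay Rate of Matching Pursuits over Many Sweeps of a Random Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davis, Mallat and Avellaneda predicted that a matching pursuit turns its residue into a "dictionary noise" which is less correlated with the dictionary than white noise is. For the Dirac-Fourier dictionary in dimension $N$, their model gives a largest normalized correlation of order $1/\sqrt N$ instead of $\sqrt{\log N/N}$. We prove that this order of magnitude is correct for random and randomly distorted real dictionaries, on average over the first $n$ iterations, when $N$ is large and $N\le n\le N^{1+1/200}$. The pursuit is exact, and no noise is added while it runs.

For $M$ independent uniform unit vectors, with $2N\le M\le e^{\sqrt N}$, and a signal independent of them, the average decay rate in this range is of order $\log(M/N)/N$ with high probability. It is therefore within a constant factor of the worst one-step rate. For any frame of unit vectors with fixed frame bounds, a random Wishart distortion of the inner product, of arbitrarily small fixed size, gives with high probability a rate of order $1/N$ for all but an exponentially small fraction of signals. This includes the distorted Dirac-Fourier dictionary. The proof reproduces the pursuit exactly from $o(N^2)$ linear measurements of the inner product, and shows that these measurements cannot locate the signal any faster.

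## 1 Introduction

The cost of a greedy expansion is determined by the rate at which its error decreases. Let $\mathcal D=\{g_j\}_{1\le j\le M}$ be a dictionary of unit vectors in an $N$-dimensional Hilbert space. A matching pursuit [11] repeatedly subtracts from the residue $R^nf$ its projection on the best correlated dictionary vector, so that

$$\|R^{n+1}f\|^2=\big(1-\lambda^2(R^nf)\big)\|R^nf\|^2,\qquad \lambda(r)=\max_j\frac{|\langle r,g_j\rangle|}{\|r\|}. \tag{1}$$

When $M$ is proportional to $N$, there are two natural guesses for the size of $\lambda(R^nf)$. If the residue behaves like white noise, the largest of $M$ Gaussian correlations gives $\lambda^2\approx2\log M/N$. If its correlations all have comparable sizes, then $\lambda^2$ is of order $1/N$, and searching the whole dictionary gains only a constant factor over choosing a vector at random.

Davis, Mallat and Avellaneda [3] argued for the second answer. They modeled each correlation as a random walk which returns to zero when it is selected. For the union of the Dirac and Fourier bases the model gives an equilibrium value $\lambda_\infty=2/\sqrt N$, in agreement with their experiments. Their rule for separating coherent structures from noise uses this equilibrium level. The model assumes that successive increments are independent, although they are produced by a deterministic map which reuses the same vectors.

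Most rigorous work in finite dimensions shows that the pursuit is at least as fast as some bound, including recent work on random dictionaries [12]. The same iteration is known in numerical linear algebra as Motzkin's method, or the greedy Kaczmarz method. Haddock and Needell [9] bounded its error in terms of the dynamic range of the correlations, and conjectured a gain of order $\log M$ for Gaussian systems; see also [8]. The known results on slow convergence, such as [10], concern specially constructed dictionaries and signals. Fletcher and Rangan [6] found a Brownian motion in the correlations of an orthogonal pursuit, which never selects a vector twice.

To confirm the prediction of [3], we must show that the pursuit of a typical signal stays slow. For $n\le N/2$ this is elementary, because a typical signal is far from every span of $n$ dictionary vectors. That argument fails once the selected vectors span the space. Counting the $M^n$ possible sequences of selections works for longer, but it loses precisely the factor $\log M$ which is in question. Moreover, the statement is false for some dictionaries: in an orthonormal basis the pursuit ends after $N$ steps.

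In section 2 we state matching upper and lower bounds for random dictionaries, which hold for $N^{1/200}$ sweeps of $N$ iterations each. We regard the dictionary as a fixed frame in a space whose inner product is given by a Wishart matrix $\Sigma$. This model contains both dictionaries of independent uniform vectors and small random distortions of a prescribed frame. Its advantage is that the correlations become linear measurements of $\Sigma$.

Section 3 gives a lower bound for procedures which make such measurements. Lower bounds of this kind usually count matrix-vector products [1] [4] [15]. They do not give what we need, because each step of a pursuit examines a full matrix-vector product. Our bound allows a small multiple of $N^2$ scalar measurements, and depends only on the number of stages in which they are made. In section 4 we show that a pursuit can be reproduced exactly by such a procedure, because few correlations are close to the maximum at a typical time. The two parts are combined in section 5.

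## 2 Matching Pursuits in Random Dictionaries

This section describes the model, states the decay theorems, and derives their consequences for dictionary noise. All spaces are real. The letters $c$ and $C$ denote positive absolute constants, $N$ is assumed to exceed an absolute constant, and

$$\alpha=\frac1{200}.$$

We have not tried to optimize any of these numbers.

### 2.1 Frames with a Random Inner Product

We write $u\cdot v$ and $|u|$ for the Euclidean product and norm of $\mathbf R^N$.

**Definition 2.1** *Let $\Lambda\ge2$. Euclidean unit vectors $h_1,\dots,h_M$ form a* **$\Lambda$-frame** *if for all $v$*

$$\Lambda^{-1}|v|^2\le\sum_j(h_j\cdot v)^2\le\Lambda|v|^2. \tag{2}$$

*Let $p\ge2$ with $pN$ an integer, let $B$ be a $pN\times N$ matrix of independent standard Gaussians, and let $\Sigma=B^TB/(pN)$. Let $\mathcal H$ be $\mathbf R^N$ with the inner product $\langle u,v\rangle=u\cdot\Sigma v$ and its norm $\|\cdot\|$. The* **$p$-distortion** *of the frame is the dictionary of $\mathcal H$ given by*

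$$g_j=h_j/\nu_j,\qquad \nu_j=\|h_j\|.$$

Equivalently, we apply $\Sigma^{1/2}$ to the frame and renormalize it in Euclidean space. The matrix $\Sigma$ is drawn once, and the pursuit is then deterministic. Ties are broken by the smallest index.

With probability at least $1-2e^{-t^2/2}$, all singular values of $B$ are within $\sqrt N+t$ of $\sqrt{pN}$ [2]. Thus $\Sigma^{1/2}$ is within $2/\sqrt p$ of the identity with high probability, and the distortion is small when $p$ is large. Taking $t=0.04\sqrt{pN}$ shows that for every $p\ge2$ the event

$$\Omega=\{\tfrac1{16}I\le\Sigma\le4I\}$$

has probability at least $1-2e^{-cN}$.

Summing (2) over an orthonormal basis gives $M\le\Lambda N$. On $\Omega$ we have $\frac14\le\nu_j\le2$, and for every $r\neq0$

$$\lambda^2(r)\ge\frac1M\sum_j\frac{\langle r,g_j\rangle^2}{\|r\|^2}\ge\frac{|\Sigma r|^2}{4M\Lambda\|r\|^2}\ge\frac1{64\Lambda^2N}. \tag{3}$$

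### 2.2 Decay of the Residues

Our main theorem shows that for fixed $\Lambda$ and $p$ the elementary bound (3) gives the true order of the decay rate.

**Theorem 2.1** *Let $2\le\Lambda,p\le N^\alpha$ and $1\le L\le\log N$. Let $\mathcal D$ be the $p$-distortion of any $\Lambda$-frame, and set $K=C(L+\log(\Lambda p))$. With probability at least $1-e^{-N^\alpha}$ over $\Sigma$, every $f$ in the unit sphere of $\mathcal H$, outside a set of normalized measure at most $e^{-LN}$, satisfies*

$$\exp\Big(-K\Big(1+\frac nN\Big)\Big)\le\|R^nf\|\le\exp\Big(-\frac n{128\Lambda^2N}\Big)\qquad\text{for all }n\le N^{1+\alpha}. \tag{4}$$

The upper bound follows from (1) and (3); the content of the theorem is the lower bound. The union of the Dirac basis and the real Fourier basis is a $2$-frame, so the theorem applies to its distortions. Some exceptional signals must be allowed, since a dictionary vector is represented in one step. The constant $K$ must also depend on $p$, since the frame may be an orthonormal basis.

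For independent vectors no additional distortion is needed, and we obtain the dependence on the redundancy.

**Theorem 2.2** *Let $\mathcal D$ consist of $M=\kappa N$ independent uniform unit vectors in Euclidean space $\mathbf R^N$, where $2N\le M\le e^{\sqrt N}$. Let $f$ be a unit vector independent of $\mathcal D$. With probability at least $1-C/N$, we have $\min_{r\ne0}\lambda^2(r)\ge c\log\kappa/N$ and*

$$\kappa^{-C(1+n/N)}\le\|R^nf\|\le\kappa^{-cn/N}\qquad\text{for all }n\le N^{1+\alpha}. \tag{5}$$

The error of Motzkin's method for a consistent Gaussian system of $M$ equations in $N$ unknowns is such a residue. Random selection of the equations gives a rate of order $1/N$ [16]. Over the range $N\le n\le N^{1+\alpha}$, the gain from greedy selection is thus of order $\log(M/N)$. In particular, the gain $\log M$ conjectured in [9] is not sustained when $M$ is proportional to $N$.

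### 2.3 Dictionary Noise

In [3] the level $\lambda_\infty$ is the limit of the Cesàro means

$$\bar\lambda_n=\frac1n\sum_{k<n}\lambda(R^kf).$$

**Corollary 2.1** *Let $N\le n\le N^{1+\alpha}$. In the setting of Theorem 2.1, with the same probability and exceptional set,*

$$\frac1{8\Lambda\sqrt N}\le\bar\lambda_n\le2\sqrt{\frac KN}.$$

*Moreover, for any $\theta\in(0,1)$ and all but $\theta n$ of the times $k<n$, the largest of the correlations $|\langle R^kf,g_j\rangle|$ is at most $16\Lambda\sqrt{K/\theta}$ times their root mean square. In the setting of Theorem 2.2, with the same probability,*

$$c\sqrt{\frac{\log\kappa}N}\le\min_{r\neq0}\lambda(r)\le\bar\lambda_n\le C\sqrt{\frac{\log\kappa}N}.$$

Proof: The event constructed in the proof of Theorem 2.1 is contained in $\Omega$, so (3) holds on it. By (1),

$$\sum_{k<n}\lambda^2(R^kf)\le2\log\frac{\|f\|}{\|R^nf\|}. \tag{6}$$

By (4), the mean of $\lambda^2(R^kf)$ is therefore at most $4K/N$. The first two claims follow from (3) and the inequalities of Cauchy-Schwarz and Markov. The last follows in the same way from Theorem 2.2. □

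For fixed $\Lambda$, $p$ and $L$, we may set $n=TN$, let $N\to\infty$, and then let $T\to\infty$. The quantity $\sqrt N\,\bar\lambda_n$ stays between two positive constants. At most times the correlations of the normalized residue lie in a bounded interval on the scale $1/\sqrt N$, as the absorbing boundary of [3] suggests.

The conclusion also holds for a signal with an arbitrary coherent part. Let $f=f_0+\tau\xi$, where $\|f_0\|\le1$, the number $\tau\in(0,1]$ is fixed, and $\xi$ is Gaussian white noise in $\mathcal H$ with $\mathbf E\|\xi\|^2=1$. The density of $f$ is at most $(3/\tau)^N$ times that of $\sqrt2\,\xi$. If we take $L=1+\log(3/\tau)$, then $f/\|f\|$ is exceptional with probability at most $e^{-N}$.

## 3 Linear Measurements of the Inner Product

The pursuit uses the signal only through the vector $y=\Sigma f$. Indeed, the correlations of the residue left by an approximation $a$ are

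$$\langle f-a,g_j\rangle=(h_j\cdot y-h_j\cdot\Sigma a)/\nu_j. \tag{7}$$

In this section we fix $y\ne0$ and regard $f=f(\Sigma)=\Sigma^{-1}y$ as an unknown random vector. We bound the rate at which linear measurements of $\Sigma$ can locate it.

### 3.1 Staged Procedures

Let $\mathbf S$ be the space of symmetric $N\times N$ matrices, with the Frobenius inner product and norm $\|\cdot\|_F$. We set $u\vee v=(uv^T+vu^T)/2$, so that $\operatorname{tr}((u\vee v)H)=u\cdot Hv$ for $H\in\mathbf S$. For a vector or subspace $E$, we write $E\vee\mathbf R^N$ for the span of the corresponding products. The Euclidean basis is $e_1,\dots,e_N$.

A *query* is a matrix $Q\in\mathbf S$, and its answer is $\operatorname{tr}(Q\Sigma)$. A *procedure* makes a sequence of queries, grouped into stages. Each query, and each decision to end a stage or to halt, is a Borel function of the preceding answers. Stages after a halt are empty. We denote by $\mathcal L_t$ the span of the queries of the first $t$ stages, with $\mathcal L_0=\{0\}$.

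**Definition 3.1** *Fix a subspace $\mathcal L_*\subset\mathbf S$ of dimension at most $N^2/512$, and a nonempty family $\mathcal F$ of at most $e^{bN}$ subspaces of $\mathbf R^N$, each of dimension at most $N/256$. For $E\in\mathcal F$ put*

$$\mathcal L_t[E]=\mathcal L_t+\mathcal L_*+E\vee\mathbf R^N.$$

*A procedure is* **admissible** *if it makes at most $N^2/512$ queries in all, and if in every run and for every $t$ there is an $E\in\mathcal F$ with $\mathcal L_{t+1}\subset\mathcal L_t[E]$.*

The subspace $E$ may depend on the answers received during the stage. Note that $\dim\mathcal L_t[E]\le N^2/128$.

**Theorem 3.1** *Let $L\ge1$, let $T$ be a positive integer, and set $\epsilon=2^{-23}p^{-1}e^{-32(b+L+3)}$. For any admissible procedure, the following holds for all $\Sigma\in\Omega$ outside an event of probability at most $Te^{-LN}$. For every $0\le t<T$, every $E\in\mathcal F$, and every vector $a$ with $a\vee\mathbf R^N\subset\mathcal L_t[E]$,*

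$$\|f-a\|\ge\frac{\epsilon^{t+1}}{128}\|f\|. \tag{8}$$

To prove the theorem we measure how much of $\Sigma v$ is left undetermined by a space of queries. Let $d=\lceil N/16\rceil$.

**Definition 3.2** *For a subspace $\mathcal L\subset\mathbf S$ and $v\in\mathbf R^N$, let $A_{\mathcal L}(v):\mathcal L^\perp\to\mathbf R^N$ be the map $H\mapsto Hv$. The* **uncertainty** *$s_{\mathcal L}(v)$ is the $d$-th largest singular value of this map.*

The operator $A_{\mathcal L}(v)$ is linear in $v$ and has norm at most $|v|$. We use three further properties.

1. Enlarging $\mathcal L$ cannot increase $s_{\mathcal L}(v)$, because it restricts the domain of the map.
2. If $a\vee\mathbf R^N\subset\mathcal L$, then $A_{\mathcal L}(a)=0$, so $s_{\mathcal L}(v)\le|v-a|$.
3. We have $s_{\{0\}}(v)\ge|v|/\sqrt2$. Indeed, the adjoint map is $z\mapsto z\vee v$, and $\|z\vee v\|_F^2=\frac12(|z|^2|v|^2+(z\cdot v)^2)$.

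We show next that the vectors of small uncertainty form a thin set, and then that a signal of large uncertainty is unlikely to lie in such a set.

### 3.2 Vectors of Small Uncertainty

**Lemma 3.1** *Suppose that $\dim\mathcal L\le N^2/128$ and $0<\rho\le\sigma$. The intersection of $\{v:s_{\mathcal L}(v)\le\rho\}$ with any Euclidean ball of radius $\sigma$ can be covered by at most $(3\sigma/\rho)^{d/2}$ sets of diameter at most $7\rho$.*

Proof: Let $\Pi$ be the orthogonal projection on $\mathcal L$, and let $\phi(v)$ be the sum of the squared singular values of $A_{\mathcal L}(v)$. Then

$$\phi(v)=\sum_i\|(I-\Pi)(e_i\vee v)\|_F^2=\frac{N+1}2|v|^2-\psi(v),\qquad\psi(v)=\sum_i\|\Pi(e_i\vee v)\|_F^2.$$

Both $\phi$ and $\psi$ are nonnegative quadratic forms. Expanding $\Pi$ in an orthonormal basis of $\mathcal L$ shows that the trace of $\psi$ is $\dim\mathcal L$. Let $F$ be the span of the eigenvectors of $\psi$ with eigenvalue greater than $N/4$. Then $\dim F\le N/32\le d/2$. If $u=u_F+u_\perp$ is the orthogonal decomposition of $u$ with respect to $F$, we have $\phi(u)\ge\frac N4|u_\perp|^2$.

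Let $v$ and $v'$ have uncertainty at most $\rho$, and let $u=v-v'$. Each of $A_{\mathcal L}(v)$ and $A_{\mathcal L}(v')$ is within $\rho$ of an operator of rank at most $d-1$. Hence at most $2d-2\le N/8$ singular values of $A_{\mathcal L}(u)$ exceed $2\rho$, and

$$\frac N4|u_\perp|^2\le\phi(u)\le\frac N8|u|^2+4N\rho^2.$$

It follows that $|u_\perp|^2\le|u_F|^2+32\rho^2$. In particular, $|u_F|\le2\rho$ implies $|u|\le7\rho$.

Now cover the projection of the given ball on $F$ by at most $(3\sigma/\rho)^{\dim F}$ balls of radius $\rho$, and group the vectors according to their projections. □

### 3.3 Conditional Distribution of the Signal

The density $w$ of $\Sigma$ on $\mathbf S$ vanishes off the positive definite cone, where it is given by [13]

$$w(\Sigma)=\text{const}\cdot(\det\Sigma)^{(pN-N-1)/2}\,e^{-pN\operatorname{tr}\Sigma/2}. \tag{9}$$

Given the answers of the first $t$ stages, $\Sigma$ lies in a known translate of $\mathcal L_t^\perp$, and its conditional density there is proportional to $w$. This follows from Fubini's theorem by induction on the number of queries, since each new query is fixed by the earlier answers. The same description is used in [5] for lower bounds in gradient-free optimization.

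In the next lemma we translate $\Sigma$ by $H$ and $-H$ together, so that the first order change of $\log w$ cancels. This device comes from Pfister's proof of the Mermin-Wagner theorem [14].

**Lemma 3.2** *Let $\mathcal L$ and $\mathcal L'$ be subspaces of $\mathbf S$ with $\dim\mathcal L'\le N^2/128$. Let $\mu$ be a probability measure with density proportional to $w$ on a translate of $\mathcal L^\perp$. For $\sigma>0$ and $0<\epsilon\le1$, the set*

$$\mathcal B=\{\Sigma\in\Omega:\ s_{\mathcal L}(f(\Sigma))\ge\sigma,\ \ s_{\mathcal L'}(f(\Sigma))\le\epsilon\sigma\}$$

*satisfies $\mu(\mathcal B)\le20^N(2^{23}p\epsilon)^{d/2}$.*

Proof: Let $V$ be a maximal $\sigma/4$-separated subset of $\{v:s_{\mathcal L}(v)\ge\sigma\}$. The sets

$$\mathcal B_v=\{\Sigma\in\mathcal B:|f(\Sigma)-v|\le\sigma/4\},\qquad v\in V,$$

cover $\mathcal B$. Fix $v\in V$. There is a $d$-dimensional subspace $\mathcal K\subset\mathcal L^\perp$ on which

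$$|Hv|\ge\sigma\|H\|_F. \tag{10}$$

Put $\theta=1/(32\sqrt p)$, and let $H$ be uniformly distributed in $\{H\in\mathcal K:|Hv|\le\theta\sigma\}$. Then $\|H\|_F\le\theta$, and $Hv$ is uniform in a $d$-dimensional ball of radius $\theta\sigma$.

For $\Sigma\in\Omega$, the eigenvalues $\zeta_i$ of $\Sigma^{-1/2}H\Sigma^{-1/2}$ satisfy $\sum\zeta_i^2\le256\theta^2=1/(4p)$. By (9),

$$\log\frac{w(\Sigma+H)\,w(\Sigma-H)}{w(\Sigma)^2}=\frac{pN-N-1}2\sum_i\log(1-\zeta_i^2)\ge-pN\sum_i\zeta_i^2\ge-\frac N4.$$

The law of $H$ is symmetric, so the arithmetic-geometric mean inequality gives $w(\Sigma)\le e^{N/8}\,\mathbf E_Hw(\Sigma+H)$. Integrating over $\mathcal B_v$ and translating by $H\in\mathcal L^\perp$, we obtain

$$\mu(\mathcal B_v)\le e^{N/8}\int\mathbf P_H(\Sigma'-H\in\mathcal B_v)\,d\mu(\Sigma'). \tag{11}$$

We first locate the support of the integrand. Suppose that $\Sigma=\Sigma'-H\in\mathcal B_v$. Then $\Sigma'\ge I/32$ and $f(\Sigma')-f(\Sigma)=-(\Sigma')^{-1}Hf(\Sigma)$. Since $|Hf(\Sigma)|\le\frac54\theta\sigma$, we get

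$$|f(\Sigma')-v|\le\sigma/4+40\theta\sigma\le2\sigma. \tag{12}$$

We next bound the size of the integrand. Fix $\Sigma'$, and suppose that $\Sigma_i=\Sigma'-H_i\in\mathcal B_v$ for $i=1,2$. Write $f_i=f(\Sigma_i)$. From $\Sigma_1f_1=\Sigma_2f_2$ we get $\Sigma_1(f_1-f_2)=(H_1-H_2)f_2$. By (10),

$$4|f_1-f_2|\ge|(H_1-H_2)v|-\frac\sigma4\|H_1-H_2\|_F\ge\frac34|(H_1-H_2)v|.$$

Lemma 3.1, applied to $\mathcal L'$, covers $f(\mathcal B_v)$ by at most $(3/\epsilon)^{d/2}$ sets of diameter at most $7\epsilon\sigma$. By the last inequality, the vectors $Hv$ which correspond to one of these sets lie in a ball of radius $38\epsilon\sigma$. Therefore

$$\mathbf P_H(\Sigma'-H\in\mathcal B_v)\le\Big(\frac3\epsilon\Big)^{d/2}\Big(\frac{38\epsilon}\theta\Big)^d\le(2^{23}p\epsilon)^{d/2}.$$

Finally we sum (11) over $v$. A comparison of volumes shows that, for each $\Sigma'$, at most $17^N$ points of $V$ satisfy (12). Since $17e^{1/8}<20$, the lemma follows. □

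The bound does not depend on $\sigma$, so it can be applied at every stage, however small the error has become.

Proof of Theorem 3.1: Let $\sigma_t=\epsilon^t|y|/8$. Call $t$ *bad* if $\Sigma\in\Omega$, $s_{\mathcal L_t}(f)\ge\sigma_t$, and $s_{\mathcal L_t[E]}(f)\le\sigma_{t+1}$ for some $E\in\mathcal F$. We condition on the first $t$ stages and apply Lemma 3.2 to each $E$. Since $d/2\ge N/32$, the probability that $t$ is bad is at most

$$e^{bN}\,20^N\,e^{-(b+L+3)N}\le e^{-LN}.$$

Suppose that $\Sigma\in\Omega$ and no $t<T$ is bad. Since $|f|\ge|y|/4$, property 3 gives $s_{\mathcal L_0}(f)\ge\sigma_0$. If $s_{\mathcal L_t}(f)\ge\sigma_t$, then $s_{\mathcal L_t[E]}(f)>\sigma_{t+1}$ for every $E$. Admissibility and property 1 then give $s_{\mathcal L_{t+1}}(f)\ge\sigma_{t+1}$. By induction and property 2, every $a$ in the statement satisfies $|f-a|>\sigma_{t+1}$. The inequalities $\|f-a\|\ge|f-a|/4$ and $\|f\|\le4|y|$ yield (8). □

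## 4 Simulation of the Pursuit

Computing every correlation at every step would use up the allowed queries in a fraction of one sweep. We instead refresh all correlations occasionally, and in between compute only those which might be maximal. We must show that there are few such candidates. Throughout this section $\{h_j\}$ is a $\Lambda$-frame and $\Lambda,p\le N^\alpha$, so that $M\le N^{1+\alpha}$.

### 4.1 Regular Inner Products

Let $\omega=N^{-1/2+\alpha}$.

**Definition 4.1** *A matrix $\Sigma\in\Omega$ is* **regular** *if it has the following two properties.*

*(a) For all $i,j$, we have $|h_i\cdot(\Sigma-I)h_j|\le\omega$.*

*(b) For every Euclidean unit vector $u$ in the span of at most $N^{0.85}$ frame vectors, and every $\gamma\in\mathbf R$, at most $N^{0.91}$ indices $j$ satisfy $|h_j\cdot\Sigma u-\gamma|\le N^{-3/4}$.*

Property (b) says that a sparse change of the residue cannot move many correlations by nearly the same amount. It is uniform in $u$, so it applies to changes chosen by the pursuit itself.

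**Lemma 4.1** *The matrix $\Sigma$ is regular with probability at least $1-\frac12e^{-N^\alpha}$.*

Proof: The quantity in (a) is an average of $pN$ independent centered products of two standard Gaussians, which may be correlated. By Bernstein's inequality [17], its absolute value exceeds $\omega$ with probability at most $2e^{-cN\omega^2}$. Hence (a) fails with probability at most $2M^2e^{-cN^{2\alpha}}$.

For (b), first fix $u$ and $\gamma$, and put $q=\lceil N^{0.9}\rceil$. Call a set of $q$ indices *separated* if it can be ordered so that each of its frame vectors is at distance at least $1/\sqrt2$ from the span of $u$ and the preceding ones. This property does not involve $\Sigma$.

Every set of more than $N^{0.91}$ indices contains a separated set. Indeed, by (2) the squared projections of the $h_j$ on a subspace of dimension at most $q$ have sum at most $\Lambda q$. Thus at most $2\Lambda q\le N^{0.91}$ of them exceed $1/2$, and we can choose the indices one at a time.

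Given $Bu$, the vector $\Sigma u$ is distributed as

$$\frac{|Bu|^2}{pN}\,u+\frac{|Bu|}{pN}\,\xi,$$

where $\xi$ is a standard Gaussian vector in $u^\perp$. On $\Omega$ we have $|Bu|^2\ge pN/16$, so we need only consider such values of $Bu$. Along a separated set, each $h_j\cdot\Sigma u$ is then Gaussian given the preceding ones, with standard deviation at least $1/(4\sqrt{2pN})$. It lies within $2N^{-3/4}$ of $\gamma$ with conditional probability at most $10\sqrt p\,N^{-1/4}$. The probability that $\Sigma\in\Omega$ and that more than $N^{0.91}$ indices satisfy $|h_j\cdot\Sigma u-\gamma|\le2N^{-3/4}$ is therefore at most

$$\binom Mq\big(10\sqrt p\,N^{-1/4}\big)^q\le\big(30N^{-0.15+3\alpha/2}\big)^q\le e^{-q}.$$

Take a $1/N$-net of the unit sphere in each span of $\lfloor N^{0.85}\rfloor$ frame vectors, and a grid of mesh $1/N$ in $[-5,5]$. This gives at most $\exp(3N^{0.85}\log N)$ pairs $(u,\gamma)$. On $\Omega$, a violation of (b) has $|\gamma|\le5$, and moving to a nearest pair changes each $h_j\cdot\Sigma u-\gamma$ by at most $5/N$. A union bound shows that the probability of $\Omega$ together with the failure of (b) is at most $e^{-N^{0.8}}$. Adding the probability of the complement of $\Omega$ finishes the proof. □

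### 4.2 Correlations near the Maximum

We write $r_n=R^nf$, $a_n=f-r_n$ and $x_j(n)=\langle r_n,g_j\rangle$. Let $j_n$ be the index selected at step $n$, and let $\beta_n=x_{j_n}(n)$. Step $n$ is called *slow* if $r_n\ne0$ and $\lambda(r_n)\le N^{-1/2+3\alpha}$. With $\eta=N^{-1+7\alpha}$, the *boundary layer* at step $n$ is

$$\mathcal N_n=\{j:\ |x_j(n)|\ge|\beta_n|-\eta\|r_n\|\}.$$

The layer may be crowded at a particular step. The next lemma shows that this cannot happen often, because layers at different times are nearly disjoint.

**Lemma 4.2** *If $\Sigma$ is regular, then for every signal the sum of $|\mathcal N_n|$ over the slow steps $n<N^{1+\alpha}$ is at most $12N^{2-6\alpha}$.*

Proof: Property (a) gives $|\nu_j-1|\le\omega$. For a slow step $n$ and $j\in\mathcal N_n$, the number $h_j\cdot\Sigma r_n=\nu_jx_j(n)$ is therefore within

$$(\eta+\omega N^{-1/2+3\alpha})\|r_n\|\le2\eta\|r_n\|$$

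of one of the two numbers $\pm\beta_n$.

Let $\ell=\lceil N^{0.8}\rceil$. Consider slow steps $n,n'$ with $\ell\le n'-n\le N^{0.85}$, and let $\Delta=r_n-r_{n'}$. This vector lies in the span of at most $N^{0.85}$ frame vectors. By (1) and (3),

$$|\Delta|\ge\frac{\|r_n\|-\|r_{n'}\|}2\ge\frac{1-e^{-\ell/(128\Lambda^2N)}}2\,\|r_n\|\ge\frac{\ell\,\|r_n\|}{512\Lambda^2N}.$$

Hence $4\eta\|r_n\|\le2048N^{-0.8+9\alpha}|\Delta|\le N^{-3/4}|\Delta|$. For $j\in\mathcal N_n\cap\mathcal N_{n'}$, the number $h_j\cdot\Sigma\Delta$ is within $4\eta\|r_n\|$ of one of the four numbers $\pm\beta_n\pm\beta_{n'}$. Property (b), with $u=\Delta/|\Delta|$, gives

$$|\mathcal N_n\cap\mathcal N_{n'}|\le4N^{0.91}. \tag{13}$$

Let $S=\lfloor N^{0.04}\rfloor$, so that $S\ell\le N^{0.85}$. In an arithmetic progression of $S$ times with difference $\ell$, inequality (13) applies to every pair of slow steps. The sum of the sizes of a family of sets is at most the size of their union plus the sizes of their pairwise intersections. The slow steps of the progression thus contribute at most

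$$M+2S^2N^{0.91}\le3N^{1+\alpha}.$$

The times $n<N^{1+\alpha}$ are covered by at most $N^{1+\alpha}/S+\ell\le2N^{1+\alpha}/S$ such progressions. The total is at most $6N^{2+2\alpha}/S\le12N^{2-6\alpha}$. □

### 4.3 The Procedure

Let $m=\lceil N^{2\alpha}\rceil$, and let $N_0$ be the largest multiple of $m$ which does not exceed $N/256$. Then $N_0\ge N/300$. We divide the steps into *windows* of length $m$ and stages of length $N_0$. The procedure knows $y$ and the frame. We describe it with the notation of the pursuit, and verify afterwards that the two agree when $\Sigma$ is regular.

The procedure begins by querying all $h_j\vee h_j$, which gives the $\nu_j$. At the first step $k$ of a window it knows $a_k$ and $\Sigma a_k$, and hence all $x_j(k)$ by (7). Initially $a_0=0$. At step $n$ of the window it does the following.

1. It forms, without queries, the estimates and the error bound
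$$\tilde x_j(n)=x_j(k)-\frac{h_j\cdot(a_n-a_k)}{\nu_j},\qquad\delta_n=16\,\omega\sum_{i=k}^{n-1}|\beta_i|.$$
2. It forms the list of candidates $J_n=\{j:|\tilde x_j(n)|\ge\max_i|\tilde x_i(n)|-2\delta_n\}$.
3. For each $j\in J_n$ it queries $h_j\vee(a_n-a_k)$, which gives $x_j(n)$ exactly.
4. It selects the first $j_n\in J_n$ which maximizes $|x_j(n)|$ over $J_n$, and sets $\beta_n=x_{j_n}(n)$ and $a_{n+1}=a_n+\beta_ng_{j_n}$.

At the end of the window it queries $e_i\vee a_{k+m}$ for $1\le i\le N$, which gives $\Sigma a_{k+m}$. It halts whenever another query would bring the total above $N^2/512$.

Let $\mathcal L_*$ be the span of the $h_j\vee h_j$, and let $\mathcal F$ be the family of spans of $N_0$ frame vectors. We have $|\mathcal F|\le(eM/N_0)^{N_0}\le\Lambda^N$, so we may take $b=\log\Lambda$. After $t$ completed stages,

$$a_{tN_0}\vee\mathbf R^N\subset\mathcal L_t. \tag{14}$$

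All approximations formed during the next stage lie in $a_{tN_0}+E$ for a single $E\in\mathcal F$, so all queries of that stage lie in $\mathcal L_t[E]$. This holds whether or not $\Sigma$ is regular. The procedure is therefore admissible.

**Proposition 4.1** *Suppose that $\Sigma$ is regular, that $tN_0\le N^{1+\alpha}$, and that the pursuit of $f=\Sigma^{-1}y$ satisfies $\|R^{tN_0}f\|\ge e^{-N^{2\alpha}}\|f\|$. Then the procedure completes $t$ stages, and during these stages its approximations are exactly those of the pursuit.*

Proof: First ignore the limit on the number of queries. Suppose that the procedure agrees with the pursuit before step $n$. Since all $\nu_j\ge1/4$, property (a) gives

$$|x_j(n)-\tilde x_j(n)|=\Big|\sum_{i=k}^{n-1}\beta_i\,\frac{h_j\cdot(\Sigma-I)h_{j_i}}{\nu_j\nu_{j_i}}\Big|\le\delta_n.$$

Thus $J_n$ contains every maximizer of $|x_j(n)|$, and the two agree at step $n$ as well. Moreover, every $j\in J_n$ satisfies $|x_j(n)|\ge|\beta_n|-4\delta_n$.

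It remains to count the queries of the first $t$ stages. The normalizations take $M$ queries, and the ends of the windows take at most $N\cdot N^{1+\alpha}/m\le N^{2-\alpha}$.

By (6), the sum of $\lambda^2(r_n)$ over $n<tN_0$ is at most $2N^{2\alpha}$. Hence at most $2N^{1-4\alpha}$ of these steps are not slow. A window containing such a step has at most $mM\le2N^{1+3\alpha}$ candidates in all. These windows account for at most $4N^{2-\alpha}$ queries.

In any other window all steps are slow, so $\|r_k\|\le2\|r_n\|$ by (1). Then

$$4\delta_n\le128\,\omega\,mN^{-1/2+3\alpha}\|r_n\|\le256N^{-1+6\alpha}\|r_n\|\le\eta\|r_n\|,$$

and so $J_n\subset\mathcal N_n$. By Lemma 4.2 these windows account for at most $12N^{2-6\alpha}$ queries.

The total is $O(N^{2-\alpha})$, which is less than $N^2/512$. The procedure therefore does not halt during these stages. □

## 5 Proof of the Decay Theorems

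We first combine the simulation with Theorem 3.1. We then show that a dictionary of independent vectors is itself a distorted frame.

### 5.1 Distorted Frames

Proof of Theorem 2.1: Fix $y\neq0$ and let $f=\Sigma^{-1}y$. Apply Theorem 3.1 to the procedure of section 4.3, with $L+5$ in place of $L$ and with $T=\lceil N^{1+\alpha}/N_0\rceil\le301N^\alpha$. The exceptional event has probability at most $e^{-(L+4)N}$, and

$$\log(1/\epsilon)\le C(L+\log(\Lambda p)).$$

Let $\Sigma$ be regular and not exceptional. We prove by induction on $t\le T$ that

$$\|R^nf\|\ge\frac{\epsilon^t}{128}\|f\|\qquad\text{for }n\le tN_0. \tag{15}$$

This is clear for $t=0$. Suppose that it holds for some $t<T$. Since $t\log(1/\epsilon)=O(N^\alpha\log N)$, the right side of (15) is at least $e^{-N^{2\alpha}}\|f\|$. By Proposition 4.1 the procedure completes $t$ stages, and (14) holds for the approximation $a_{tN_0}$ of the pursuit. Let $E\in\mathcal F$ contain the next $N_0$ vectors selected by the pursuit. Then $a_n\vee\mathbf R^N\subset\mathcal L_t[E]$ for $tN_0\le n\le(t+1)N_0$, and (8) gives (15) for $t+1$.

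Taking $t=\lceil n/N_0\rceil\le1+300n/N$ in (15) proves the lower bound in (4) for $f/\|f\|$. Thus, for each fixed $y$, the probability that $\Sigma$ is regular and this bound fails is at most $e^{-(L+4)N}$.

Now let $f$ be a standard Gaussian vector of $\mathcal H$, given $\Sigma$. Its direction is uniform on the unit sphere of $\mathcal H$, and $y=\Sigma f$ is Gaussian with covariance $\Sigma$. On $\Omega$ the density of $y$ is at most $8^N$ times the centered Gaussian density with covariance $4I$, which does not depend on $\Sigma$. By Fubini's theorem, the joint probability that $\Sigma$ is regular and the bound fails is at most

$$8^Ne^{-(L+4)N}\le e^{-(L+1)N}.$$

By Markov's inequality, the regular matrices for which the failing directions have measure greater than $e^{-LN}$ have probability at most $e^{-N}$. Lemma 4.1 completes the proof. □

### 5.2 Dictionaries of Independent Vectors

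Proof of Theorem 2.2: By rotation invariance we may take $f$ uniform on the sphere. Write $g_j=z_j/|z_j|$, where the $z_j$ are the columns of an $N\times M$ standard Gaussian matrix $Z$. The matrix $\Sigma=ZZ^T/M$ has the law of Definition 2.1 with $p=\kappa$. Except with probability $e^{-cN}$,

$$\Sigma\in\Omega\qquad\text{and}\qquad N/2\le|z_j|^2\le2N\ \text{ for all }j. \tag{16}$$

*Lower bound in (5) when $16\kappa\le N^\alpha$.* Let $Y=\Sigma^{-1/2}Z$, so that $YY^T=MI$. Right multiplication of $Z$ by an orthogonal matrix preserves its law, fixes $\Sigma$, and acts transitively on the possible values of $Y$. Hence $Y$ is independent of $\Sigma$.

Let $h_j$ be the normalized columns of $Y$. Under (16) the squared lengths of these columns lie in $[N/8,32N]$, so $\{h_j\}$ is a $16\kappa$-frame. Being such a frame is a property of $Y$ alone. The map $\Sigma^{1/2}$ is an isometry from $\mathcal H$ to Euclidean space, and it takes the $\kappa$-distortion of $\{h_j\}$ to $\mathcal D$. We condition on $Y$ and apply Theorem 2.1 with $L=1$. This gives $K\le C\log\kappa$, as required.

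*Lower bound in (5) when $16\kappa>N^\alpha$.* Here $\log M\le C\log\kappa$, and counting the sequences of selections is enough. The density of $g_i\cdot g_j$ is at most $\sqrt N$ for $i\neq j$. With probability at least $1-1/N$, all $|g_i\cdot g_j|$ are therefore at least $M^{-4}$.

Let $Q_j$ be the projection on $g_j^\perp$. As a map from $g_i^\perp$ to $g_j^\perp$ it multiplies volumes by $|g_i\cdot g_j|$. Let $\xi$ be Gaussian with covariance $I/N$. For a fixed sequence of $n\ge1$ indices, the density of $Q_{j_{n-1}}\cdots Q_{j_0}\xi$ on its hyperplane is at most $M^{4n}(N/2\pi)^{(N-1)/2}$. Its norm is thus at most $\rho$ with probability at most $M^{4n}(2\rho)^{N-1}$.

The direction of $\xi$ is independent of its length, and $|\xi|\le2$ with probability at least $1/2$. Summing over the $M^n$ sequences gives

$$\mathbf P_f(\|R^nf\|\le\rho)\le2M^{5n}(4\rho)^{N-1}.$$

With $\rho=M^{-7(1+n/N)}$, the sum of these bounds over $n\ge1$ is less than $e^{-N}$.

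*Upper bound in (5).* By (1) it suffices to prove that $\min\lambda^2\ge c\log\kappa/N$. This is Gluskin's estimate for random polytopes [7], and we include a short proof. Under (16), every unit vector $u$ satisfies $\lambda^2(u)\ge u\cdot\Sigma u/(2N)\ge1/(32N)$. We may therefore assume that $\kappa$ exceeds a large constant.

Put $\tau=\frac12\sqrt{\log\kappa}$. For a fixed unit vector $v$, the events $|z_j\cdot v|\ge\tau$ are independent and have probability at least $\kappa^{-1/4}$. By Chernoff's bound, at least $\frac12\kappa^{3/4}N>N$ of them occur, except with probability $\exp(-\kappa^{3/4}N/8)$. With probability at least $1-e^{-N}$, this holds at every point of a $1/\kappa$-net of the sphere with at most $(3\kappa)^N$ points.

If $u$ is within $1/\kappa$ of the net point $v$, then (16) gives $\sum_j(z_j\cdot(u-v))^2\le4M/\kappa^2\le N$. At most $N$ indices have $|z_j\cdot(u-v)|\ge1$, so some $j$ satisfies $|z_j\cdot u|\ge\tau-1$. Hence $\lambda(u)\ge(\tau-1)/\sqrt{2N}$. □

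## 6 Conclusion

In a random or randomly distorted dictionary of bounded redundancy, the largest normalized correlation of a typical pursuit residue is on average of order $1/\sqrt N$, for any number of sweeps between one and $N^{1/200}$. This is the scale which Davis, Mallat and Avellaneda predicted for dictionary noise. For independent uniform vectors, the average decay rate over this range is of order $\log(M/N)/N$. Up to a constant factor, a typical signal is then approximated no faster than the worst-case guarantee.

The proof does not assume that successive selections are independent. It uses the fact that they depend on only $o(N^2)$ linear measurements of the inner product. The remaining randomness prevents the error from decreasing by more than a fixed factor per sweep on average.

Three parts of the picture in [3] are not established here. We do not obtain the constant $2$ or the logarithmic profile of the distribution of the correlations. Our bound deteriorates like $\log p$ as the distortion vanishes, so it does not cover the undistorted Dirac-Fourier dictionary. Finally, we let the dimension grow before the number of sweeps. The limit $n\to\infty$ in a fixed dictionary of bounded redundancy requires a different argument, since the simulation eventually exhausts its supply of queries.
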